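# The exact cost of misspecification in semi-supervised fairness auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness audits of biomedical prediction models are limited by the cost of labels. The Infairness estimator of Gao and Gronsbell fills in missing outcomes by regression. It remains consistent when the regression model is wrong, but it is known to improve on supervised estimation only when the model is right. We determine how far this guarantee extends. Under arbitrary misspecification, the asymptotic variance is at most 2 times the supervised variance for true and false positive rates, 4 times for predictive values, accuracy and the F1 score, and 16 times for the Brier score. For a class of links that includes the logistic and probit, we then find the exact worst case of five criteria for every fixed regression basis. For equal opportunity, it is 1 under post-stratification and at least 3/2 under any other basis. For the recommended splines with fixed knots, it is exactly 2 for the two rates and accuracy, and exactly 4 for predictive values and F1. The constant 16 is sharp for a basis that is linear in the score, and one cubic term lowers it to 4. We also give a sharp bound at each fixed confusion matrix, which can certify a gain without a correct model.

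## 1 Introduction

Prediction models used in patient care are increasingly audited for differences in performance across protected groups. Outcome labels require expert review, so an auditor often has a few hundred labeled records and many thousands of unlabeled ones. Gao and Gronsbell (2025) proposed Infairness for this semi-supervised (SS) setting. Within each group, it regresses the outcome on a basis that includes an intercept, the model's score and its classification. The fitted values then replace the missing labels. These three terms make the estimates of seven disparities consistent even if the regression model is misspecified.

The efficiency guarantee is narrower. Their Corollary 1 shows that Infairness improves on the supervised estimator when the model is correct and the covariates are informative. For misspecified models they report no loss of efficiency in experiments, but give no theorem. Robustness to misspecification is the main reason to use the method, so this is the case that an auditor most needs to understand.

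We show that the loss is always bounded, and we compute how large it can be. For logistic, probit and similar links, the answer for five of the criteria is determined by the minimal linear dependencies among the values of the basis. Two consequences follow. First, an equal opportunity audit is protected against loss in every population only if the basis is saturated, so that the model cannot be wrong. Second, sharing any coefficient between predicted positives and predicted negatives makes the worst case for predictive parity equal to 4, however flexible the basis is otherwise.

Section 2 describes earlier work and Section 3 fixes notation. Section 4 constructs least favorable populations. The theorems appear in Section 5, followed by examples in Section 6 and a discussion in Section 7. Proofs are collected in the Supplementary Material.

## 2 Related literature

### 2.1 Semi-supervised and prediction-powered inference

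Least squares imputation cannot increase the asymptotic variance of an SS estimator of a mean (Zhang, Brown and Cai, 2019). Tuned control variates give similar protection in prediction-powered inference (Angelopoulos, Duchi and Zrnic, 2023), a framework that Zou, Witten and Williamson (2026) extend to classifier evaluation. Imputation methods for model evaluation were developed by Gronsbell and Cai (2018) and Gronsbell et al. (2022), and for fairness by Ji, Smyth and Steyvers (2020). Infairness uses one nonlinear fit for all metrics and does not tune it to any of their variances, so the usual projection argument does not apply.

### 2.2 Regression adjustment in randomized experiments

The closest earlier results concern treatment effects. Linear adjustment with interactions does no asymptotic harm (Lin, 2013). Negi and Wooldridge (2021) prove efficiency gains for nonlinear adjustment under correct specification and leave the misspecified case open. Cohen and Fogarty (2024) show by simulation that Poisson and logistic imputation can do harm, and remove the harm with a second, linear regression. The possibility of a loss is therefore known. We are not aware of earlier sharp constants for fairness metrics, or of a formula for the worst loss of a given basis.

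### 2.3 Circuits and moment problems

We use the decomposition of a linear dependency into sign-consistent minimal dependencies (Rockafellar, 1969). Our index $\beta$ is related to the circuit imbalance measures of linear programming (Ekbatani, Natura and Végh, 2022). For the logistic link, Lemma S2 amounts to the nonnegativity of the coefficient of discrimination of Tjur (2009). Theorem 4 uses the classical duality method for moment problems (Isii, 1962).

## 3 Preliminaries

### 3.1 Problem set-up

Let $Y\in\{0,1\}$ be the outcome, $A\in\{0,1\}$ the protected attribute, $S\in[0,1]$ the score and $W$ the auxiliary covariates. The classification is $D=I(S\ge c)$ for a fixed $c\in(0,1)$. There are $n$ labeled and $N$ unlabeled observations from the same population, with $n/N\to0$. We work within one group and suppress $A$ until it is needed.

The variable $Z=(S,W)$ ranges over a given set $\mathcal Z$. We call $\{z\in\mathcal Z:D=d\}$ *side $d$*, and assume that both sides are nonempty. A *basis* $\mathcal B$ is a fixed vector of $q$ linearly independent measurable functions on $\mathcal Z$ whose span $\mathcal V$ contains $1$, $S$ and $D$. Given a link $g:\mathbb R\to[0,1]$, Infairness uses the labeled data to estimate the solution $\bar\theta$ of

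$$
\mathbb E[\mathcal B\{Y-g(\theta^\top\mathcal B)\}]=0. \tag{1}
$$

It then evaluates each metric on the unlabeled data, with fitted values in place of $Y$. Write

$$
\eta=\bar\theta^\top\mathcal B,\qquad p=g(\eta),\qquad r=Y-p,\qquad \pi_{dy}=P(D=d,Y=y).
$$

A law of $(Y,Z)$ is *admissible* if $\mathcal B(Z)$ is bounded, $\mathbb E(\mathcal B\mathcal B^\top)$ is nonsingular, all four $\pi_{dy}$ are positive and (1) has a solution. We do not assume that $p=\mathbb E(Y\mid Z)$. Our exact results use the following condition.

**Condition 1.** The link is a smooth map from $\mathbb R$ onto $(0,1)$ with $g'>0$ and $g(-t)=1-g(t)$, and $1/g$ is convex.

The logistic and probit links satisfy Condition 1, since both are symmetric and log-concave.

### 3.2 Parameter of interest

For a metric $\mathcal M$, let $\phi(Y,Z)$ be the influence function of the supervised estimator, and let $\omega=\phi(1,Z)-\phi(0,Z)$. Define

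$$
V^{\rm SUP}=\mathbb E(\phi^2),\qquad V^{\rm SS}=\mathbb E(\omega^2r^2).
$$

Gao and Gronsbell (2025, Theorems 1 and S1) show under regularity conditions that, for the disparity $\Delta=\mathcal M_0-\mathcal M_1$, both estimators satisfy

$$
n^{1/2}(\hat\Delta-\Delta)\to N\Big(0,\ \sum_a V_a/P(A=a)\Big).
$$

Here $V_a$ is $V^{\rm SUP}$ or $V^{\rm SS}$ in group $a$. Our results compare these variances.

**Table 1. Influence functions.** A constant factor common to $\phi$ and $\omega$ is omitted here and below, since it cancels from variance ratios. We write $H(x,y)=xy/(x+y)$. The metrics are the true and false positive rates, the positive and negative predictive values, the F1 score, accuracy and the Brier score.

| $\mathcal M$ | $\phi$ | $\omega$ | $V^{\rm SUP}$ |
|---|---|---|---|
| TPR | $Y(D-\mathrm{TPR})$ | $D-\mathrm{TPR}$ | $H(\pi_{11},\pi_{01})$ |
| FPR | $(1-Y)(D-\mathrm{FPR})$ | $\mathrm{FPR}-D$ | $H(\pi_{10},\pi_{00})$ |
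| PPV | $D(Y-\mathrm{PPV})$ | $D$ | $H(\pi_{11},\pi_{10})$ |
| NPV | $(1-D)(1-Y-\mathrm{NPV})$ | $D-1$ | $H(\pi_{01},\pi_{00})$ |
| F1 | $2DY-\mathrm{F1}\,(D+Y)$ | $2D-\mathrm{F1}$ | $4(1-\mathrm{F1})^2\pi_{11}+\mathrm{F1}^2(\pi_{10}+\pi_{01})$ |
| ACC | $I(Y=D)-\mathrm{ACC}$ | $2D-1$ | $H(\pi_{11}+\pi_{00},\pi_{10}+\pi_{01})$ |
| BS | $(Y-S)^2-\mathrm{BS}$ | $1-2S$ | $\operatorname{Var}\{(Y-S)^2\}$ |

For the first six metrics, $\omega$ takes a constant value $\omega_d$ on side $d$. Thus

$$
V^{\rm SS}=\omega_0^2R_0+\omega_1^2R_1,\qquad R_d=\mathbb E\{r^2I(D=d)\}.
$$

We also write $v_d=H(\pi_{d1},\pi_{d0})$.

Our parameter of interest is the worst variance ratio of a given basis and link,

$$
K_{\mathcal M}=\sup\frac{V^{\rm SS}}{V^{\rm SUP}},
$$

where the supremum is over admissible laws with $V^{\rm SUP}>0$. The variance ratio for $\Delta$ is a weighted average of the two group ratios. When the groups use the same basis and link, its supremum is therefore also $K_{\mathcal M}$. This supremum is approached by giving both groups the same law, in which case $\Delta=0$.

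## 4 Methods

### 4.1 Circuits of a basis

A *circuit* is a list $z_1,\dots,z_k\in\mathcal Z$, with repeats allowed, such that the vectors $\mathcal B(z_i)$ are linearly dependent but any $k-1$ of them are independent. It has a relation

$$
\sum_{i=1}^k\nu_i\mathcal B(z_i)=0 \tag{2}
$$

that is unique up to scale, and every $\nu_i$ is nonzero. Since $1,D\in\mathcal V$, the coefficients on each side sum to zero. We scale so that the positive coefficients sum to $1$ and the negative ones to $-1$. The overall sign remains free.

Let $\beta$ be the infimum of $|\nu_i|$ over all circuits and all $i$. Let $\beta_d$ be the same infimum over circuits contained in side $d$.

A two-point circuit has equal basis vectors and coefficients $\pm1$. A longer circuit has two coefficients of the same sign. Hence either $\beta=1$ or $\beta\le1/2$. We have $\beta=1$ exactly when the distinct values of $\mathcal B$ are linearly independent, that is, when $\mathcal V$ is spanned by the indicators of a finite partition. We call such a basis *saturated*. Infairness then reduces to post-stratification.

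A basis is *split* if $Df\in\mathcal V$ for every $f\in\mathcal V$. This amounts to fitting a separate model on each side of the threshold. Any other basis is *pooled*. Every saturated basis is split.

### 4.2 Least favorable populations

It is convenient to allow finite measures of any total mass. We compute the metric from the normalized measure and replace the expectations in the variances by integrals, which leaves their ratio unchanged. Call a finitely supported measure, together with a function $\eta\in\mathcal V$, *balanced* if $\int\mathcal Br=0$.

A balanced measure gives a lower bound on $K_{\mathcal M}$ whenever its metric is defined and $V^{\rm SUP}>0$. To see this, choose $q$ points with linearly independent basis vectors. They meet both sides. Add mass $\varepsilon$ at each point, with a fraction $g(\eta)$ labeled 1. Balance is preserved, the normalized measure is admissible, and the variance ratio converges to the original ratio as $\varepsilon\to0$.

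Now take a circuit, give $z_i$ the label $y_i=I(\nu_i>0)$, and designate $z_1$ as the *anchor*. Any point can be the anchor, and the free sign lets us choose its label. For $L>0$, linear independence gives $\eta\in\mathcal V$ with

$$
\eta(z_i)=-L\operatorname{sign}(\nu_i),\qquad i\ge2.
$$

Equation (2) forces $\nu_1\eta(z_1)=L(2-|\nu_1|)$. Under Condition 1, as $L\to\infty$, we therefore have $|r_1|\to0$ and $|r_i|\to1$ for $i\ge2$.

Place mass $|\nu_i|/|r_i|$ at $(y_i,z_i)$. Then $\int\mathcal Br=\sum_i\nu_i\mathcal B(z_i)=0$, so the measure is balanced. It has two limiting properties as $L\to\infty$.

- **(P1)** For $i\ge2$, both the mass of point $i$ and its contribution to $\int r^2$ tend to $|\nu_i|$.
- **(P2)** The mass of the anchor tends to infinity, while its contribution to $\int r^2$ tends to zero.

The model thus fits the bulk of the population almost perfectly and is confidently wrong elsewhere. A fairness metric can give almost no weight to that bulk.

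## 5 Asymptotic results

Our first result uses only the three equations that make Infairness consistent. It therefore covers every basis and link.

**Theorem 1 (Variance comparison under arbitrary misspecification).** *Suppose that all $\pi_{dy}>0$. Let $p$ be any $[0,1]$-valued function of $Z$ with $\mathbb E\{(1,S,D)^\top(Y-p)\}=0$. Then $V^{\rm SS}\le C\,V^{\rm SUP}$, where*

$$
C=\begin{cases}2&\text{for TPR and FPR},\\ 4&\text{for PPV, NPV, F1 and ACC},\\ 16&\text{for BS}.\end{cases}
$$

*If also $\mathbb E\{(2S-1)^3(Y-p)\}=0$, then $C=4$ suffices for BS.*

The next theorem identifies the worst case for a specified basis.

**Theorem 2 (Exact worst case of a basis).** *Under Condition 1, every basis has $K_{\rm ACC}=2-\beta$. In addition:*

*(i) If the basis is pooled, then*

$$
K_{\rm TPR}=K_{\rm FPR}=2,\qquad K_{\rm PPV}=K_{\rm NPV}=4.
$$

*(ii) If the basis is split, then*

$$
K_{\rm TPR}=K_{\rm FPR}=K_{\rm F1}=2-\beta,\qquad K_{\rm PPV}=2-\beta_1,\qquad K_{\rm NPV}=2-\beta_0.
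$$

Since $\beta\le1/2$ for every basis that is not saturated, we obtain the following.

**Corollary 1 (Only post-stratification is harmless).** *Assume Condition 1, and let $\mathcal M$ be TPR, FPR or ACC. Then $K_{\mathcal M}=1$ if the basis is saturated, and $K_{\mathcal M}\ge3/2$ otherwise.*

Intermediate values occur. Suppose that $S=D$, and that the main effects of two crossed factors with $k_1$ and $k_2$ levels are fitted separately on each side. The circuits with more than two points are the cycles of a complete bipartite graph. A cycle of length $2l$ has coefficients $\pm1/l$, so all six constants equal $2-1/\min(k_1,k_2)$.

We next consider continuous scores. Call a basis *smooth* if $\mathcal Z$ contains a segment $[0,1]\times\{w_0\}$ on which

$$
\mathcal B(s,w_0)=G(s)+I(s\ge c)\,e, \tag{3}
$$

with $G$ continuously differentiable and $e\in\mathbb R^q$. With fixed knots, all three spline bases of Gao and Gronsbell are smooth, including the one with interactions between $S$ and $W$.

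**Theorem 3 (Smooth bases).** *Under Condition 1, every smooth basis has*

$$
K_{\rm TPR}=K_{\rm FPR}=K_{\rm ACC}=2,\qquad K_{\rm PPV}=K_{\rm NPV}=K_{\rm F1}=4,\qquad 4\le K_{\rm BS}\le16.
$$

*If $G$ is affine, as for the basis $(1,S,D,W)$, then $K_{\rm BS}=16$. If $(2S-1)^3\in\mathcal V$, then $K_{\rm BS}=4$.*

In the populations of Section 4.2, some cell probabilities tend to zero. Our last theorem holds the confusion matrix $\pi=(\pi_{dy})$ fixed. For any metric other than BS, define

$$
\overline V(\pi)=\inf_{b_0,b_1,\lambda\in\mathbb R}\ \sum_{d,y}\pi_{dy}\sup_{0<u<1}\big\{\omega_d^2u^2+(2y-1)b_du-\lambda u\,g^{-1}(u)\big\}. \tag{4}
$$

This is a convex minimization in three variables.

**Theorem 4 (Exact worst case at a given confusion matrix).** *Assume Condition 1, fix $\pi$ with positive entries, and let $\mathcal M\ne\mathrm{BS}$.*

*(i) For every basis and every admissible law with confusion matrix $\pi$, we have $V^{\rm SS}\le\overline V(\pi)$.*

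*(ii) If $\mathcal Z=[0,1]\times\mathbb R$ and the basis consists of functions of $S$ together with $W$, then the supremum of $V^{\rm SS}$ over these laws equals $\overline V(\pi)$.*

*(iii) For PPV and NPV, $\overline V(\pi)>V^{\rm SUP}$ at every $\pi$.*

No confusion matrix, then, protects a predictive parity audit against loss. For equal opportunity some do, and the following bound is a simple way to check.

**Corollary 2 (A certificate for the logistic link).** *In Theorem 4(i), let $g$ be logistic and let $\lambda\ge(8/27)\max_d\omega_d^2$. Then*

$$
V^{\rm SS}\le\sum_{d=0}^1\ \sup_{0<m<\min_y\pi_{dy}}\left\{\frac{\omega_d^2m^2}{v_d}-\lambda m\log\frac{m^2}{(\pi_{d1}-m)(\pi_{d0}-m)}\right\},
$$

*and each expression in braces is concave in $m$.*

## 6 Numerical examples

All values below are population calculations for the logistic link. The first two examples use the additive basis of Gao and Gronsbell, which consists of splines in $S$ together with $1$, $D$ and $W$. We take $S$ to have a positive density and to be independent of $(Y,W)$ given $D$. Equation (1) then reduces to $\mathbb E(r\mid D)=0$ and $\mathbb E(rW)=0$, whatever the knots.

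### 6.1 Stylized setting

Let $Y\sim\mathrm{Bernoulli}(1/2)$ and $D\sim\mathrm{Bernoulli}(\varepsilon)$ be independent. Set $W=Y$ when $D=0$ and $W=1-Y$ when $D=1$. The solution of (1) is $p=1-\varepsilon$ for $W=1$ and $p=\varepsilon$ for $W=0$. The variance ratios are

$$
4(1-\varepsilon)^2\ \text{ for PPV},\qquad 2\{(1-\varepsilon)^3+\varepsilon^3\}\ \text{ for TPR and FPR}.
$$

At $\varepsilon=0.1$, these are 3.24 and 1.46. As $\varepsilon\to0$ they approach the bounds of Theorem 1, although the mean squared distance between $p$ and the true regression is only $\varepsilon(1-\varepsilon)$. A good overall fit does not by itself rule out a large loss.

### 6.2 A screening classifier

Table 2 describes a population with prevalence 0.1, TPR 0.5 and FPR 0.056.

**Table 2. Population frequencies per 1,000 patients.**

| $D$ | $W$ | Patients | Cases | $p$ | Sum of residuals |
|---|---|---|---|---|---|
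| 0 | 0 | 825 | 0 | 1/33 | −25 |
| 0 | 1 | 75 | 50 | 1/3 | 25 |
| 1 | 0 | 50 | 35 | 1/5 | 25 |
| 1 | 1 | 50 | 15 | 4/5 | −25 |

The fitted odds ratio for $W$ is 16 on both sides, and the last column verifies (1). Per 1,000 patients, $R_0=850/33$ and $R_1=46$. The variance ratios are 0.72 for TPR, 0.87 for FPR, 0.55 for NPV and 0.80 for ACC. The same fit gives 1.47 for F1 and 1.84 for PPV. Gains on four criteria thus coexist with substantial losses on two.

### 6.3 A certified gain

Suppose the prevalence is 0.3, the TPR is 0.7 and the FPR is 0.1. Then $(\pi_{11},\pi_{10},\pi_{01},\pi_{00})=(0.21,0.07,0.09,0.63)$. For the TPR, we have $V^{\rm SUP}=0.063$, $\omega_0^2=0.49$ and $\omega_1^2=0.09$.

With $\lambda=0.15$, the two maxima in Corollary 2 occur near $m=0.074$ and $m=0.029$. They are below 0.0395 and 0.0110, respectively. Hence $V^{\rm SS}<0.81\,V^{\rm SUP}$ for every basis and every admissible law with this confusion matrix.

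## 7 Discussion

The efficiency guarantee for Infairness extends to misspecified models up to small constant factors. For smooth bases, adding knots or smooth interactions does not improve the constants of the six confusion matrix metrics. We close with three remarks.

First, two simple changes to the basis do help. Under Condition 1, fitting separately on each side of the threshold lowers the worst case for PPV, NPV and F1 from 4 to at most 2. Adding $(2S-1)^3$ caps the worst case for the Brier score at 4.

Second, our lower bounds concern first-order variances under equation (1) with a fixed basis. They do not apply to bases that grow with $n$, or to procedures that add a variance-reducing step, such as that of Cohen and Fogarty (2024). Corollary 1 shows that, short of post-stratification, some change of this kind is needed to exclude harm altogether.

Finally, two constants remain undetermined. We have bounded, but not computed, $K_{\rm F1}$ for pooled bases that are not smooth, and $K_{\rm BS}$ outside the two cases of Theorem 3. For natural cubic splines we know only that $4\le K_{\rm BS}\le16$.

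## References

Angelopoulos, A. N., Duchi, J. C. and Zrnic, T. (2023). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

Cohen, P. L. and Fogarty, C. B. (2024). No-harm calibration for generalized Oaxaca–Blinder estimators. *Biometrika* 111, 331–338.

Ekbatani, F., Natura, B. and Végh, L. A. (2022). Circuit imbalance measures and linear programming. In *Surveys in Combinatorics 2022*. Cambridge University Press.

Gao, J. and Gronsbell, J. (2025). Reliable fairness auditing with semi-supervised inference. arXiv:2505.12181.

Gronsbell, J. and Cai, T. (2018). Semi-supervised approaches to efficient evaluation of model prediction performance. *J. R. Stat. Soc. B* 80, 579–594.

Gronsbell, J., Liu, M., Tian, L. and Cai, T. (2022). Efficient evaluation of prediction rules in semi-supervised settings under stratified sampling. *J. R. Stat. Soc. B* 84, 1353–1391.

Isii, K. (1962). On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Statist. Math.* 14, 185–197.

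Ji, D., Smyth, P. and Steyvers, M. (2020). Can I trust my fairness metric? Assessing fairness with unlabeled data and Bayesian inference. *Advances in Neural Information Processing Systems* 33, 18600–18612.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Ann. Appl. Stat.* 7, 295–318.

Negi, A. and Wooldridge, J. M. (2021). Revisiting regression adjustment in experiments with heterogeneous treatment effects. *Econometric Reviews* 40, 504–534.

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM* 3, 147–162.

Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*. University of North Carolina Press.

Tjur, T. (2009). Coefficients of determination in logistic regression models—a new proposal: The coefficient of discrimination. *Amer. Statist.* 63, 366–372.

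Zhang, A., Brown, L. D. and Cai, T. T. (2019). Semi-supervised inference: General theory and estimation of means. *Ann. Statist.* 47, 2538–2566.

Zou, R., Witten, D. and Williamson, B. (2026). Generalized prediction-powered inference, with application to binary classifier evaluation. arXiv:2602.10332.

# Supplementary Material

## S1 Proof of Theorem 1

Let $m_d=\tfrac12\mathbb E\{|r|I(D=d)\}$. Since $r=(2Y-1)|r|$ and $\mathbb E\{rI(D=d)\}=0$,

$$
\mathbb E\{|r|I(D=d,Y=y)\}=m_d,\qquad y=0,1. \tag{S1}
$$

As $|r|\le1$, it follows that $R_d\le2m_d\le2\min_y\pi_{dy}$.

For the first six metrics, let $\phi_{dy}$ be the value of $\phi$ on cell $(d,y)$. Then

$$
\omega_d^2R_d\le2(\phi_{d1}-\phi_{d0})^2\min_y\pi_{dy}\le4(\pi_{d1}\phi_{d1}^2+\pi_{d0}\phi_{d0}^2).
$$

Summing over $d$ gives $C=4$. For TPR and FPR, one of $\phi_{d1}$ and $\phi_{d0}$ is zero, so the last constant can be replaced by 2.

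For BS, put $U=(2Y-1)(1-2S)\in[-1,1]$ and $J=\mathbb E(|r|U^2)$. Then

$$
V^{\rm SS}\le J,\qquad (Y-S)^2=(1+U)^2/4,\qquad \mathbb E(|r|U)=\mathbb E\{r(1-2S)\}=0.
$$

The last two identities give

$$
\mathbb E(|r|U\phi)=\tfrac14\mathbb E\{|r|U^2(2+U)\}\ge J/4. \tag{S2}
$$

By the Cauchy–Schwarz inequality and $|r|\le1$, the left side is at most $(JV^{\rm SUP})^{1/2}$. Hence $J\le16V^{\rm SUP}$.

Under the additional equation, $\mathbb E(|r|U^3)=\mathbb E\{r(1-2S)^3\}=0$. The left side of (S2) then equals $J/2$, so $J\le4V^{\rm SUP}$. ∎

## S2 Proof of Theorem 2

### S2.1 Three lemmas

**Lemma S1.** *A basis is split if and only if no circuit meets both sides.*

*Proof.* For a split basis, (2) implies $\sum_i\nu_iD(z_i)\mathcal B(z_i)=0$. By minimality, all or none of the points lie on side 1.

Conversely, suppose that no circuit meets both sides. Choose $z_1,\dots,z_q$ with linearly independent basis vectors. Given $f\in\mathcal V$, let $\tilde f\in\mathcal V$ agree with $Df$ at these points. For any $z$, write $\mathcal B(z)=\sum_j\gamma_j\mathcal B(z_j)$. The point $z$ and those $z_j$ with $\gamma_j\ne0$ form a circuit, so they lie on one side. Thus

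$$
\tilde f(z)=\sum_j\gamma_jD(z_j)f(z_j)=D(z)f(z),
$$

and $Df\in\mathcal V$. ∎

In particular, $\beta=\min(\beta_0,\beta_1)$ for a split basis.

**Lemma S2.** *Assume Condition 1. Under a nonzero finite measure $Q$, let $Y$ be binary, let $\eta$ be any bounded variable, and put $r=Y-g(\eta)$. If $\int r\,dQ=\int r\eta\,dQ=0$, then*

$$
\tfrac12\int|r|\,dQ\le H\{Q(Y=1),Q(Y=0)\}.
$$

*Proof.* Let $m>0$ denote the left side. By the first equation, $dQ_y=m^{-1}|r|I(Y=y)\,dQ$ is a probability measure for each $y$. By the second, $\eta$ has the same mean $\bar\eta$ under $Q_0$ and $Q_1$. Jensen's inequality gives

$$
\frac{Q(Y=0)}m=\int\frac{dQ_0}{g(\eta)}\ge\frac1{g(\bar\eta)},\qquad
\frac{Q(Y=1)}m=\int\frac{dQ_1}{g(-\eta)}\ge\frac1{g(-\bar\eta)}.
$$

Taking reciprocals and adding yields $m/Q(Y=0)+m/Q(Y=1)\le1$. ∎

**Lemma S3.** *Assume Condition 1. Let $\eta\in\mathcal V$, and let $Q$ be a finite measure on $\{0,1\}\times\mathcal Z$ with $\int\mathcal Br\,dQ=0$. Then*

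$$
\int r^2\,dQ\le(2-\beta)\,\tfrac12\int|r|\,dQ.
$$

*If $Q$ is concentrated on side $d$, then $\beta$ can be replaced by $\beta_d$.*

*Proof.* Richter's (1957) theorem states that the integrals of finitely many integrable functions are reproduced by a finitely supported nonnegative measure on the same space. Applying it to $\mathcal Br$, $|r|$ and $r^2$, we may assume that $Q$ has finitely many atoms $(y_i,z_i)$, with masses $Q_i$.

The vector with entries $Q_i|r_i|$ belongs to the pointed polyhedral cone

$$
\Big\{x\ge0:\ \sum_ix_i(2y_i-1)\mathcal B(z_i)=0\Big\},
$$

so it is a sum of vectors on extreme rays. On the support of an extreme ray, the linear equations have a one-dimensional solution space. That support is therefore a circuit whose coefficients have signs $2y_i-1$. Hence $Q_i|r_i|=\sum_jt_j|\nu_i^{(j)}|$ for such circuits $\nu^{(j)}$ and some $t_j\ge0$. It follows that

$$
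\tfrac12\int|r|\,dQ=\sum_jt_j,\qquad \int r^2\,dQ=\sum_jt_j\sum_i|\nu_i^{(j)}|\,|r_i|.
$$

It remains to show that $\sum_i|\nu_i||r_i|\le2-\beta$ for each of these circuits. Fix $t\in(0,1)$. At least one point of the circuit satisfies $I(p_i>t)=y_i$. Otherwise $\eta(z_i)\le g^{-1}(t)$ whenever $\nu_i>0$ and $\eta(z_i)>g^{-1}(t)$ whenever $\nu_i<0$, which contradicts $\sum_i\nu_i\eta(z_i)=0$. Consequently,

$$
\sum_i|\nu_i|\,I\{I(p_i>t)\ne y_i\}\le2-\beta.
$$

The integral of the $i$th indicator over $t\in(0,1)$ is $|r_i|$, which proves the claim. If $Q$ is concentrated on side $d$, the whole argument takes place on that side. ∎

### S2.2 Upper bounds

For ACC, put $Y'=I(Y\ne D)$ and $\eta'=(1-2D)\eta$. By symmetry of the link, the corresponding residual is $r'=(1-2D)r$. Equation (1) gives $\mathbb Er'=0$ and $\mathbb E(r'\eta')=\mathbb E(r\eta)=0$. Lemma S2, applied to $(Y',\eta')$, yields $\tfrac12\mathbb E|r|\le V^{\rm SUP}$. Lemma S3 then gives $V^{\rm SS}=\mathbb Er^2\le(2-\beta)V^{\rm SUP}$.

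The upper bounds in (i) follow from Theorem 1.

For a split basis, (1) holds on each side separately. Lemmas S2 and S3 give $R_d\le(2-\beta_d)v_d$. On the other hand,

$$
V^{\rm SUP}\ge\mathbb E\{\operatorname{Var}(\phi\mid D)\}=\omega_0^2v_0+\omega_1^2v_1.
$$

Since $\omega_0=0$ for PPV and $\omega_1=0$ for NPV, all upper bounds in (ii) follow.

### S2.3 Lower bounds

We use the measures of Section 4.2 and properties (P1) and (P2). Limits are taken as $L\to\infty$. Let $\alpha_d$ be the sum of the positive coefficients on side $d$, so that $\alpha_0+\alpha_1=1$. The negative coefficients on that side sum to $-\alpha_d$. Put $\kappa=2-|\nu_1|$.

*Accuracy.* Take any circuit and any anchor, and give the anchor the label $Y=D$. The correctly classified mass tends to infinity, and the misclassified mass tends to $\alpha_0+\alpha_1=1$. Thus $V^{\rm SUP}\to1$ and $V^{\rm SS}\to\kappa$. Taking the supremum over circuits and anchors gives $K_{\rm ACC}\ge2-\beta$.

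*Pooled bases.* By Lemma S1, some circuit has $\alpha_0,\alpha_1>0$. Put the anchor on side 0 with label 0. Then

$$
\pi_{11},\pi_{10}\to\alpha_1,\qquad \pi_{01}\to\alpha_0,\qquad \pi_{00}\to\infty,\qquad R_1\to2\alpha_1. \tag{S3}
$$

For PPV, the ratio tends to $2\alpha_1/H(\alpha_1,\alpha_1)=4$. For FPR, we have $V^{\rm SUP}\to\alpha_1$ and $\omega_1^2\to1$, so $K_{\rm FPR}\ge2$.

With the anchor on side 1 and label 1, we instead have $\pi_{01},\pi_{00}\to\alpha_0$, $\pi_{11}\to\infty$ and $R_0\to2\alpha_0$. The same calculation gives $K_{\rm NPV}\ge4$ and $K_{\rm TPR}\ge2$.

*Split bases.* Take a circuit on side $d$ and any anchor, with label $y$. Then $\pi_{dy}\to\infty$, $\pi_{d,1-y}\to1$ and $R_d\to\kappa$. For PPV with $d=1$, or NPV with $d=0$, the ratio tends to $\kappa$.

For the remaining metrics, we may add one point on the opposite side with any positive masses for its two labels. Shifting $\eta$ by a constant on that side makes its fitted value equal to its proportion of cases, which preserves balance.

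For TPR, take $y=0$ and $\pi_{1-d,1}=M$. Then $V^{\rm SUP}\to M/(1+M)$ and $\omega_d^2\to M^2/(1+M)^2$. Letting $M\to\infty$ gives $K_{\rm TPR}\ge\kappa$. Exchanging the labels gives $K_{\rm FPR}\ge\kappa$.

For F1, take $y=d$. If $d=1$, add nothing. If $d=0$, add masses $\pi_{11}=M$ and $\pi_{10}=1/M$, and let $M\to\infty$. In both cases $\pi_{11}\to\infty$ and $\pi_{10}+\pi_{01}\to1$. Hence $1-\mathrm{F1}=O(1/\pi_{11})$, so $V^{\rm SUP}\to1$ and $\omega_d^2\to1$. Thus $K_{\rm F1}\ge\kappa$.

Taking suprema over circuits and anchors completes the proof. ∎

## S3 Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2. Write $\mathcal B(s)$ for $\mathcal B(s,w_0)$.

### S3.1 Metrics of the confusion matrix

Let $\mathcal L$ be the span of $\{\mathcal B(s):s<c\}$. It is closed, so by (3) it contains $G(c)$ and $G'(c)$. We have $G'(c)\ne0$ because $S\in\mathcal V$, and $\mathcal B(c)\notin\mathcal L$ because $D\in\mathcal V$.

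Choose $q$ linearly independent vectors $\mathcal B(z)$. Begin with points $s<c$ whose vectors span $\mathcal L$, follow them with $\mathcal B(c)$, and complete the list arbitrarily. Expand

$$
\mathcal B(c+h)=\mathcal B(c)+hG'(c)+o(h),\qquad h\downarrow0,
$$

in these vectors. The coefficient of $\mathcal B(c)$ tends to 1 and all others are $O(h)$. For small $h$, at least one point with $s<c$ has a nonzero coefficient. The resulting circuit has $0<\alpha_0=O(h)$.

The basis is therefore pooled and has $\beta=0$. Theorem 2 gives the values for TPR, FPR, ACC, PPV and NPV.

For F1, apply (S3) to this circuit and then let $h\to0$. We obtain $\mathrm{F1}\to2/3$, $V^{\rm SUP}\to8/9$ and $\omega_1^2R_1\to32/9$. Hence $K_{\rm F1}\ge4$.

### S3.2 Brier score

For a circuit on the segment, put $\ell_i=(y_i-s_i)^2$. Centering at the mean minimizes a second moment, so $V^{\rm SUP}\le\int\{(Y-S)^2-\ell_1\}^2$. If the $\ell_i$ are not all equal, (P1) gives

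$$
K_{\rm BS}\ge\frac{\sum_{i\ge2}|\nu_i|(1-2s_i)^2}{\sum_{i\ge2}|\nu_i|(\ell_i-\ell_1)^2}. \tag{S4}
$$

*The lower bound 16.* Suppose that $G$ is affine and $c\le1/2$. For $0<h<1/2$, the points $1/2$, $1/2+h$ and $1$ form a circuit with coefficients $1-2h$, $-1$ and $2h$. With $1/2$ as the anchor, the right side of (S4) is

$$
\frac{4h^2+2h}{(h+h^2)^2+h/8},
$$

which tends to 16 as $h\to0$. If $c>1/2$, replace each $(s_i,y_i)$ by $(1-s_i,1-y_i)$.

*The lower bound 4.* Now take any smooth basis, and let $\mathcal L_h$ be the span of $\{\mathcal B(s):1/2<s<1/2+h\}$. These spaces are nested and finite-dimensional, so they coincide for all $h$ up to some $h_0>0$. Reduce $h_0$ if necessary so that $c\notin(1/2,1/2+h_0)$.

Fix $0<h<\delta<h_0$ and put $s^*=1/2+\delta$. Extend $\mathcal B(s^*)$ to a linearly independent spanning set of $\mathcal L_h$, using points in $(1/2,1/2+h)$. For $s'\ne s^*$ close to $s^*$, expanding $\mathcal B(s')$ in this set gives a circuit. As $s'\to s^*$, its coefficients at $s'$ and $s^*$ have opposite signs and tend to 1 in absolute value, while all other coefficients tend to zero.

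At least one other coefficient is nonzero, because $\mathcal B(s')$ and $\mathcal B(s^*)$ are linearly independent. Use that point as the anchor, so that $|\ell_1-1/4|\le h+h^2$. Letting $s'\to s^*$ and then $h\to0$ in (S4) gives

$$
K_{\rm BS}\ge\frac{8\delta^2}{(\delta+\delta^2)^2+(\delta-\delta^2)^2}=\frac4{1+\delta^2}.
$$

Let $\delta\to0$. ∎

## S4 Proofs of Theorem 4 and Corollary 2

Put $u=|r|$ and $\Psi(u)=u\,g^{-1}(u)$. By symmetry of the link, $r\eta=-\Psi(u)$. Equation (1) therefore implies that the three quantities

$$
x_d=\mathbb E\{(2Y-1)uI(D=d)\}\quad(d=0,1),\qquad x_2=-\mathbb E\Psi(u)
$$

are zero.

**Part (i).** For any $b_0,b_1,\lambda$, we have $V^{\rm SS}=\mathbb E(\omega_D^2u^2)+b_0x_0+b_1x_1+\lambda x_2$. Bounding the integrand by its supremum within each cell gives (i).

**Part (ii).** Keep the law of $(D,Y)$ fixed, and let $u\in(0,1)$ have an arbitrary finitely supported conditional law in each cell. Let $\Gamma(x)$ be the supremum of $\mathbb E(\omega_D^2u^2)$ given $x=(x_0,x_1,x_2)$. Mixing laws shows that $\Gamma$ is concave on a convex domain. It is also bounded.

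The origin is interior to this domain. If it were not, some nonzero $(b_0,b_1,\lambda)$ would satisfy $b_0x_0+b_1x_1+\lambda x_2\le0$ throughout the domain. Take $u=m/\pi_{dy}$ on cell $(d,y)$, with $0<m<\min_{d,y}\pi_{dy}$. Then $x_0=x_1=0$, while $x_2$ is positive for small $m$ and negative near the upper endpoint. Thus $\lambda=0$. Perturbing $u$ in either direction in a single cell then gives $b_0=b_1=0$, a contradiction.

It follows that $\Gamma$ has a supergradient at the origin. That is, for some $b_0,b_1,\lambda$,

$$
\mathbb E(\omega_D^2u^2)+b_0x_0+b_1x_1+\lambda x_2\le\Gamma(0)
$$

for all these conditional laws. Taking $u$ constant in each cell and maximizing gives $\overline V(\pi)\le\Gamma(0)$.

It remains to realize the laws with $x=0$. Set $W=(1-2Y)g^{-1}(u)$ and $\eta=W$, so that $|r|=u$. Draw $S$ independently of $(Y,W)$ given $D$, on a finite support where the basis functions of $S$ are linearly independent. The equations $x_0=x_1=0$ make $r$ orthogonal to every function of $S$, and $x_2=0$ gives $\mathbb E(rW)=0$. Thus (1) holds, and the law is admissible unless $W$ is a function of $D$.

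In that case, mix in an arbitrarily small amount of another law with the same $\pi$, in which $W$ takes two values on each side and $P(Y=1\mid D,W)=g(W)$. This law also has $x=0$, and the mixture is admissible. The supremum of $V^{\rm SS}$ is therefore at least $\Gamma(0)\ge\overline V(\pi)$. Together with (i), this proves (ii) and shows that $\Gamma(0)=\overline V(\pi)$.

**Part (iii).** For $0<m<\min_y\pi_{dy}$, let $\psi_d(m)=m\sum_yg^{-1}(m/\pi_{dy})$. By symmetry of the link, $\psi_d(m)$ has the sign of $m-v_d$. It is continuous and tends to infinity at the upper endpoint. Choose any $m_0\in(0,v_0)$, and then $m_1>v_1$ with $\psi_0(m_0)+\psi_1(m_1)=0$.

Setting $u=m_d/\pi_{dy}$ on cell $(d,y)$ gives $x=0$. For PPV, it follows that

$$
\overline V(\pi)=\Gamma(0)\ge m_1^2/v_1>v_1=V^{\rm SUP}.
$$

Exchanging the sides gives the result for NPV. ∎

**Proof of Corollary 2.** For the logistic link, $\Psi''(u)=1/\{u(1-u)^2\}\ge27/4$. Hence $u\mapsto\omega_d^2u^2-\lambda\Psi(u)$ is concave. By (S1), the conditional mean of $u$ in cell $(d,y)$ is $m_d/\pi_{dy}$. Since $\mathbb E\Psi(u)=0$, Jensen's inequality gives

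$$
V^{\rm SS}=\mathbb E\{\omega_D^2u^2-\lambda\Psi(u)\}\le\sum_{d,y}\pi_{dy}\Big\{\omega_d^2\frac{m_d^2}{\pi_{dy}^2}-\lambda\Psi\Big(\frac{m_d}{\pi_{dy}}\Big)\Big\}.
$$

For each $d$, the sum over $y$ is concave in $m_d$ and equals the expression in the corollary at $m=m_d$. ∎
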